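# A GAUSS–NEWTON STEP IS A DESCENT STEP FOR ROBUST PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating minimization method of Shen, Xu and Liu for robust principal component analysis (RPCA) obtains its low-rank update from a Gauss–Newton solver for an auxiliary problem. A step of this solver can increase the auxiliary objective arbitrarily. We ask what it does to the RPCA objective, and prove an exact identity showing that it never increases any singular value of the residual.

This has two consequences. First, the solver needs no safeguard. For every positive definite matrix, every rank and every constant step size in $(0,2)$, it converges from every full-rank start, and converges linearly to a global minimizer from almost every start. No eigenvalue gap is assumed, and the range of step sizes is sharp. Second, one step per outer iteration suffices for RPCA. With an arbitrarily small shift, the whole sequence converges to a stationary point. With an arbitrarily small damping as well, it almost surely avoids smooth strict saddle points, to which the exact method started at zero can converge.

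**Key words.** robust principal component analysis, symmetric low-rank product, Gauss–Newton method, alternating minimization, global convergence.

**MSC Classifications:** 15A18, 65F15, 65K05, 90C26

## 1. Introduction

RPCA separates a data matrix $D\in\mathbb R^{m\times n}$ into a low-rank part and a sparse part, such as the background and the moving objects of a video [4]. The convex formulation requires repeated singular value decompositions (SVDs). To reduce this cost, Shen, Xu and Liu [12] consider the model

$$\min_{S,Z}\ f(S,Z):=\tfrac12\|D-Z-S\|^2+\mu\|S\|_1\quad\text{s.t.}\quad \operatorname{rank}(Z)\le p, \tag{1.1}$$

where $\mu>0$, $1\le p<\min(m,n)$, and $\|\cdot\|$ is the Frobenius norm. They minimize over $S$ and $Z$ in turn. For the $Z$-step, with $B=D-S$ and $A=BB^\top$, they solve the symmetric low-rank product (SLRP) problem

$$\min_{X\in\mathbb R^{m\times p}}\ \tfrac12\|A-XX^\top\|^2 \tag{1.2}$$

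and project $B$ onto the range of $X$. The recommended solver for (1.2) is SLRPGN, the Gauss–Newton method of Liu, Wen and Zhang [9].

The inner and outer iterations thus work on different objectives. The analysis in [12] links them only after (1.2) has been solved to stationarity, whereas an implementation stops after finitely many steps. Moreover, a full Gauss–Newton step need not decrease even (1.2), since it typically sends a small $X$ to a very large one. This leads to the question of this paper: *what does a single Gauss–Newton step for (1.2) do to the objective of (1.1)?*

The existing theory of the solver does not answer it. In [9], global convergence to stationary points is obtained with a safeguarded step size, and a local linear rate is obtained for the unit step. It is reported in [12] that the solver always finds a global minimizer in practice, although no theorem guarantees this. Tran-Dinh [14] extends the method to other losses, again with convergence to stationary points. The closest antecedent of our result is due to Zhou, Liu and Xu [15]. They study vanishing step sizes and show that the trace of the Rayleigh quotient increases along the limiting differential equation.

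For a different, preconditioned gradient iteration, Jedra and Shah [6] prove global linear convergence when $p=1$ and handle larger $p$ by deflation; see also [8]. On the RPCA side, the recent analysis [10] of an $\ell_0$ version of (1.1) assumes exact truncated SVDs. General frameworks such as [3] require a sufficient decrease property, which is the point in question here.

This paper makes three contributions. Firstly, we prove an exact identity for the residual after one step (Theorem 2.1). It shows that the step is monotone in every unitarily invariant norm of the residual, at every full-rank point. Secondly, we prove that the unsafeguarded solver finds a global minimizer of (1.2) from almost every start in the range of $A$ (Theorem 3.4). This confirms the observation in [12]. Thirdly, we show that the inner iteration can be cut to a single step (Theorems 3.6 and 3.7). The Łojasiewicz and stable set arguments that we use are standard and are credited where they appear.

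Section 2 presents the identity and the algorithm, and Section 3 contains the convergence analysis. Two exact examples are given in Section 4, followed by conclusions.

## 2. New algorithm

Let $\mathcal X$ be the set of $m\times p$ matrices of rank $p$. For $X\in\mathcal X$ and a symmetric matrix $A\succeq0$, put

$$X^\dagger=(X^\top X)^{-1}X^\top,\qquad P_X=XX^\dagger,\qquad P_X^\perp=I-P_X,\qquad R_A(X)=P_X^\perp AP_X^\perp .$$

Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order, and $\|\cdot\|_2$ is the spectral norm. The Gauss–Newton step of [9] with step size $\alpha$ is

$$\Phi_A(X)=X+\alpha\left(I-\tfrac12P_X\right)\left(AX^{\dagger\top}-X\right). \tag{2.1}$$

The parameter-free choice is $\alpha=1$. With $\beta=\alpha/2$, $C=X^\dagger AX^{\dagger\top}$ and $T=(1-\beta)I+\beta C$, we have

$$\Phi_A(X)=XT+\alpha P_X^\perp AX^{\dagger\top}=(1-\beta)X-\beta XC+\alpha AX^{\dagger\top}. \tag{2.2}$$

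We also record the scaling relations

$$\Phi_A(sX)=s\,\Phi_{A/s^2}(X)\quad(s>0),\qquad \Phi_0(X)=(1-\beta)X. \tag{2.3}$$

Unless stated otherwise, $0<\alpha<2$.

**THEOREM 2.1.** *Let $A\succeq0$, $X\in\mathcal X$ and $X_+=\Phi_A(X)$. Then $X_+\in\mathcal X$. With $P=P_X$, $P_+=P_{X_+}$ and $\kappa=(2-\alpha)/\alpha$,*

$$R_A(X_+)=P_+^\perp\left(R_A(X)-\kappa XX^\top\right)P_+^\perp . \tag{2.4}$$

*Consequently $\lambda_i(R_A(X_+))\le\lambda_i(R_A(X))$ for every $i$. In particular, if $A=BB^\top+\tau I$ with $\tau\ge0$, then*

$$\sigma_i(B-P_+B)\le\sigma_i(B-PB)\quad\text{for every } i. \tag{2.5}$$

*Moreover, the decrease $\delta=\operatorname{tr}R_A(X)-\operatorname{tr}R_A(X_+)$ satisfies*

$$\delta\ \ge\ \frac{\kappa}{2}\,\sigma_p(X)^2\|P_+-P\|^2\ \ge\ \frac{\kappa\alpha^2\sigma_p(X)^2}{2\|X\|_2^2\|X_+\|_2^2}\,\|P^\perp AP\|^2 . \tag{2.6}$$

*Proof.* By (2.2), $X^\dagger X_+=T\succ0$, so $X_+$ has rank $p$. Write $R=R_A(X)$. Since $X^{\dagger\top}X^\top=P$ and $XCX^\top=PAP$, (2.2) gives

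$$X_+X^\top=(1-\beta)XX^\top+\beta PAP+\alpha P^\perp AP. \tag{2.7}$$

Adding the transpose, we obtain

$$X_+X^\top+XX_+^\top=(2-\alpha)XX^\top+\alpha(A-R).$$

Multiplication by $P_+^\perp$ on both sides annihilates the left-hand side and yields (2.4). Hence

$$\lambda_i(R_A(X_+))\le\lambda_i(P_+^\perp RP_+^\perp)=\lambda_i(R^{1/2}P_+^\perp R^{1/2})\le\lambda_i(R).$$

If $A=BB^\top+\tau I$, the $m-p$ largest eigenvalues of $R$ are $\sigma_i(P^\perp B)^2+\tau$, with singular values padded by zeros. This proves (2.5).

Taking traces in (2.4) gives

$$\delta=\operatorname{tr}(P_+R)+\kappa\|P_+^\perp X\|^2\ge\kappa\,\sigma_p(X)^2\|P_+^\perp P\|^2 .$$

Projectors of equal rank satisfy $\|P_+^\perp P\|^2=\frac12\|P_+-P\|^2$, which proves the first inequality in (2.6). The second follows from (2.7), because $\alpha P^\perp AP=P^\perp X_+X^\top=(P_+-P)X_+X^\top$. □

For fixed $S$ and $B=D-S$, (2.5) gives $f(S,P_+B)\le f(S,PB)$, which answers our question. It also suggests stopping the inner iteration early. Let $\mathcal S_\mu$ denote entrywise soft shrinkage, $\mathcal S_\mu(x)=\operatorname{sign}(x)\max(|x|-\mu,0)$.

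> **Algorithm 1: Alternating Gauss–Newton method for RPCA**
>
> Choose $\tau\ge0$, $\omega\in(0,1]$, $X^0\in\mathcal X$ and $Y^0\in\mathbb R^{n\times p}$. Set $Z^0=X^0(Y^0)^\top$. For $k=1,2,\dots$:
>
> 1. Set $S^k=\mathcal S_\mu(D-Z^{k-1})$.
> 2. Set $B^k=\omega(D-S^k)+(1-\omega)Z^{k-1}$ and $A^k=B^k(B^k)^\top+\tau I$.
> 3. Obtain $X^k$ by applying $\Phi_{A^k}$ to $X^{k-1}$ a total of $t_k\ge1$ times.
> 4. Set $Y^k=((X^k)^\dagger B^k)^\top$ and $Z^k=X^k(Y^k)^\top$.

For $\alpha=\omega=1$, $\tau=0$ and $Y^0=0$, this is the method of [12] with a warm-started and truncated inner solver. The shift $\tau$ and the damping $1-\omega$ serve only to exclude degenerate runs, and both may be arbitrarily small. The matrix $A^k$ need not be formed. With $t_k=1$, an iteration costs $O(mnp)$ operations and involves no SVD, orthogonalization or line search.

## 3. Convergence

We begin with the optimality conditions. A matrix $X\in\mathcal X$ is stationary for (1.2) if $AX=XX^\top X$. By (2.1), this is equivalent to $\Phi_A(X)=X$. As in [12], a triple $(S,X,Y)$ is stationary for the factorized form of (1.1) if

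$$S=\mathcal S_\mu(D-XY^\top),\qquad EY=0,\qquad X^\top E=0,\qquad\text{where } E=D-XY^\top-S. \tag{3.1}$$

Eliminating $S$ gives the Huber loss $h(Z)=\min_Sf(S,Z)$. It is coercive and semialgebraic, and its gradient $\nabla h(Z)=Z+\mathcal S_\mu(D-Z)-D$ is bounded and 1-Lipschitz. We put $g(X,Y)=h(XY^\top)$.

Theorem 2.1 controls the ranges of the iterates. The first lemma transfers this control to the iterates themselves.

**LEMMA 3.1.** *Let $\{A_j\}$ be a bounded sequence of positive semidefinite matrices. Let $X_0\in\mathcal X$, $X_{j+1}=\Phi_{A_j}(X_j)$ and $P_j=P_{X_j}$. Suppose that for some $\gamma>0$ and all large $j$,*

$$P_jA_jP_j\succeq\gamma P_j. \tag{3.2}$$

*Then $\{X_j\}$ lies in a compact subset of $\mathcal X$. If in addition $\eta_j:=\|P_{j+1}-P_j\|+\|A_{j+1}-A_j\|$ is summable, then $\sum_j\|X_{j+1}-X_j\|<\infty$.*

*Proof.* We may discard finitely many terms and assume (3.2) for all $j$. Let $C_j,T_j$ be as in (2.2). Since

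$$T_j^2-\alpha(2-\alpha)C_j=\left((1-\beta)I-\beta C_j\right)^2\succeq0,$$

we have $(X_jT_j)(X_jT_j)^\top\succeq\alpha(2-\alpha)P_jA_jP_j$. As $X_jT_j=P_jX_{j+1}$, it follows that

$$\sigma_p(X_{j+1})\ge\sigma_p(X_jT_j)\ge s:=\sqrt{\alpha(2-\alpha)\gamma}.$$

By (2.1), $\|X_{j+1}\|_2\le(1-\beta)\|X_j\|_2+\alpha\|A_j\|_2/s$ for $j\ge1$. Thus all $X_j$ and all $X_jT_j$ lie in a compact subset of $\mathcal X$.

For the second assertion, note that

$$X_{j+1}-X_jT_j=(P_{j+1}-P_j)X_{j+1}=O(\eta_j). \tag{3.3}$$

The map $X\mapsto X^\dagger$ is Lipschitz on compact subsets of $\mathcal X$, and $(X_jT_j)^\dagger=T_j^{-1}X_j^\dagger$. Therefore

$$C_{j+1}=T_j^{-1}C_jT_j^{-1}+O(\eta_j).$$

By (3.2), $C_j\succeq\gamma(X_j^\top X_j)^{-1}$, so the eigenvalues of all $C_j$ lie in a fixed interval $[e^{-L},e^L]$. An eigenvalue $e^u$ of $C_j$ corresponds to the eigenvalue $e^{\psi(u)}$ of $T_j^{-1}C_jT_j^{-1}$, where

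$$\psi(u)=u-2\log(1-\beta+\beta e^u).$$

We have $\psi(0)=0$ and $|\psi'|<1$. Hence $|\psi(u)|\le\theta|u|$ on $[-L,L]$ for some $\theta<1$.

Put $\ell_j=\max_i|\log\lambda_i(C_j)|$. Weyl's inequality gives $\ell_{j+1}\le\theta\ell_j+O(\eta_j)$, so $\ell_j$ is summable. Finally, (3.3) gives

$$X_{j+1}-X_j=\beta X_j(C_j-I)+O(\eta_j)=O(\ell_j+\eta_j).\qquad\square$$

The next lemma is a standard argument [1, 3]. It rests on the Łojasiewicz inequality [2]: if $\varphi$ is $C^1$ and semialgebraic, then near any point $\bar x$ we have $|\varphi-\varphi(\bar x)|^\theta\le K\|\nabla\varphi\|$ for some $\theta\in(0,1)$ and $K>0$.

**LEMMA 3.2.** *Let $\varphi:\mathbb R^N\to\mathbb R$ be $C^1$ and semialgebraic, and let $\{x_k\}$ be bounded. If $d_k:=\varphi(x_k)-\varphi(x_{k+1})\ge c\|\nabla\varphi(x_k)\|^2$ for some $c>0$ and all $k$, then $\sum_k\sqrt{d_k}<\infty$.*

*Proof.* Let $r_k=\varphi(x_k)-\lim_l\varphi(x_l)$. We may assume $r_k>0$ for all $k$. Cover the compact set of accumulation points by finitely many neighborhoods on which the Łojasiewicz inequality holds. This gives $\theta\in(0,1)$ and $K'$ such that $r_k^\theta\le K'\sqrt{d_k}$ for large $k$. By concavity,

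$$\sqrt{d_k}\le K'd_kr_k^{-\theta}\le\frac{K'}{1-\theta}\left(r_k^{1-\theta}-r_{k+1}^{1-\theta}\right),$$

and the right-hand side telescopes. □

The third lemma is the stable set argument of [7, 13]. As in [11], invertibility of the map is replaced by a condition on null sets. We include the proof because our Jacobians can be singular at fixed points.

**LEMMA 3.3.** *Let $\mathcal U\subset\mathbb R^N$ be open and $\Psi:\mathcal U\to\mathbb R^N$. Suppose that $\mathcal U$ is a finite union of sets, on each of which $\Psi$ agrees with a rational map whose Jacobian determinant is not identically zero. Call a fixed point unstable if $\Psi$ is $C^1$ near it and its Jacobian there has spectral radius greater than one. Then the points whose orbits stay in $\mathcal U$ and converge to an unstable fixed point form a null set.*

*Proof.* Each of the rational maps is a local diffeomorphism outside a null set. Hence preimages of null sets under $\Psi$ are null.

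Let $J$ be the Jacobian at an unstable fixed point. Split $\mathbb R^N=V_u\oplus V_c$ into the invariant subspaces for the eigenvalues of modulus greater than one and at most one. Choose norms and constants $a>b>1$ such that $|J\xi|\ge a|\xi|$ on $V_u$ and $|J\xi|\le b|\xi|$ on $V_c$. On $\mathbb R^N$ use the norm $\max(|\xi_u|,|\xi_c|)$.

Take a closed ball around the fixed point on which $\Psi-J$ is $\frac{a-b}2$-Lipschitz. Let $\mathcal K$ be the compact set of points whose orbits stay in this ball. If the difference $\xi$ of two points of $\mathcal K$ satisfies $|\xi_u|\ge|\xi_c|$, then the difference $\xi'$ of their images satisfies

$$|\xi_u'|\ge\tfrac{a+b}2|\xi_u|\ge|\xi_c'|.$$

Iterating this and using boundedness, we obtain $\xi=0$. Thus $\mathcal K$ meets each translate of $V_u$ at most once, and is null by Fubini's theorem.

The interiors of countably many such balls cover all unstable fixed points. An orbit converging to one of these points eventually enters one of the corresponding sets $\mathcal K$. Its initial point therefore lies in a countable union of iterated preimages of null sets. □

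We can now treat the SLRP problem. Write $\lambda_i=\lambda_i(A)$ and

$$q=\max\{\lambda_j/\lambda_i:\ i\le p<j,\ \lambda_j<\lambda_i\}<1,$$

with $q=0$ if the set is empty. If $\lambda_p>\lambda_{p+1}$, then $q=\lambda_{p+1}/\lambda_p$.

**THEOREM 3.4.** *Let $A\succeq0$ with $\lambda_p>0$, let $X_0\in\mathcal X$, and let $X_{j+1}=\Phi_A(X_j)$.*

*(a) If $\operatorname{range}(X_0)\subset\operatorname{range}(A)$, then $X_j$ converges to a stationary point $\hat X\in\mathcal X$ of (1.2). For almost every such $X_0$, the limit is a global minimizer.*

*(b) If $\|R_A(X_0)\|_2<\lambda_p$, then $X_j$ converges to a global minimizer.*

*(c) Whenever $X_j$ converges to a global minimizer $\hat X$,*

$$\limsup_{j\to\infty}\|X_j-\hat X\|^{1/j}\le\varrho:=\max\{\alpha-1,\ 1-\alpha(1-q)\}<1 .$$

The range condition in (a) is vacuous if $A\succ0$. For a singular $A=BB^\top$, (a) applies with probability one to the usual randomized start $X_0=B\Omega$, with $\Omega$ Gaussian. For $\alpha=1$, the rate in (c) is $q$, in agreement with the local analysis in [9].

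*Proof.* *Convergence.* We first verify (3.2). In case (a), (2.2) shows that all iterates have their columns in $\operatorname{range}(A)$. We may then take for $\gamma$ the smallest positive eigenvalue of $A$. In case (b), apply Weyl's inequality to $A=A^{1/2}P_jA^{1/2}+A^{1/2}P_j^\perp A^{1/2}$. Together with Theorem 2.1, this gives

$$\lambda_p(P_jAP_j)\ge\lambda_p-\|R_A(X_j)\|_2\ge\lambda_p-\|R_A(X_0)\|_2>0 .$$

By Lemma 3.1 and (2.6), the successive decreases $\delta_j$ of $\operatorname{tr}R_A(X_j)$ satisfy

$$\delta_j\ge c\left(\|P_{j+1}-P_j\|^2+\|P_j^\perp AP_j\|^2\right)$$

for some $c>0$. Let $Q_j$ be an orthonormal basis of $\operatorname{range}(X_j)$. Put $\varphi(Q,W)=\|A^{1/2}-QW^\top\|^2$ and $x_j=(Q_j,A^{1/2}Q_j)$. Then

$$\varphi(x_j)=\operatorname{tr}R_A(X_j),\qquad\|\nabla\varphi(x_j)\|=2\|P_j^\perp AP_j\|.$$

Lemma 3.2 shows that $\sqrt{\delta_j}$ is summable, and hence so is $\|P_{j+1}-P_j\|$. By Lemma 3.1, $X_j$ converges to some $\hat X\in\mathcal X$, which is a fixed point by continuity.

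*Global optimality.* Put $G=\hat X^\top\hat X$. Since $A\hat X=\hat XG$, the range of $\hat X$ is invariant under $A$, and $\hat X\hat X^\top=AP_{\hat X}$. The spectrum of $A$ consists of the eigenvalues of $G$ and those of $R_A(\hat X)$ on $\operatorname{range}(\hat X)^\perp$. By the Eckart–Young theorem, $\hat X$ is a global minimizer exactly when $G$ has the eigenvalues $\lambda_1,\dots,\lambda_p$. In case (b) we have $\|R_A(\hat X)\|_2<\lambda_p$, so this holds.

For (a), we compute the Jacobian $J$ of $\Phi_A$ at $\hat X$. For invertible $M$, (2.2) gives

$$\Phi_A(\hat XM)=\hat X\left((1-\beta)M+\beta M^{-\top}\right).$$

Thus $J$ multiplies $\hat X\Theta$ by $1-\alpha$ if $\Theta$ is symmetric, and by $1$ if $\Theta$ is skew.

Next let $Au=\lambda u$, $\hat X^\top u=0$ and $Gz=\nu z$. For $X=\hat X+\varepsilon uz^\top$, both $X^\top X$ and $X^\top AX$ change by $O(\varepsilon^2)$, so $C=I+O(\varepsilon^2)$. By (2.2),

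$$J[uz^\top]=(1-\alpha+\alpha\lambda/\nu)\,uz^\top. \tag{3.4}$$

Together these directions span $\mathbb R^{m\times p}$, so $J$ is diagonalizable. If $\hat X$ is not a global minimizer, some pair has $\lambda>\nu$, and $\hat X$ is unstable.

Restricting to $\operatorname{range}(A)$, we may assume $A\succ0$ in (a). The map $\Phi_A$ is rational. By (2.3), its Jacobian at $sX$ tends to $(1-\beta)I$ as $s\to\infty$, so the determinant is not identically zero. Lemma 3.3 now proves (a).

*Rate.* At a global minimizer, all eigenvalues of $J$ other than $1$ have modulus at most $\varrho$. Let $\mathcal M$ be the set of matrices $O\hat XO'$, where $O,O'$ are orthogonal and $OA=AO$. This orbit of a compact group is a compact manifold of fixed points, so its tangent space at $\hat X$ lies in $\ker(J-I)$.

The two spaces are in fact equal. The tangent space contains $\hat X\Theta$ for skew $\Theta$. If $\lambda=\nu$ in (3.4), the skew matrix $K=u(\hat Xz)^\top-(\hat Xz)u^\top$ commutes with $A$, so the tangent space also contains $K\hat X=\nu uz^\top$.

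Let $e_j$ be the difference between $X_j$ and a nearest point of $\mathcal M$, and let $s_j=X_{j+1}-X_j$. We may assume $e_j\ne0$ for all $j$. Then

$$s_j=(J-I)e_j+o(\|e_j\|),\qquad s_{j+1}=Js_j+o(\|s_j\|).$$

Since $e_j$ is normal to $\mathcal M$ at a point tending to $\hat X$, we have $\|(J-I)e_j\|\ge c'\|e_j\|$ for some $c'>0$ and all large $j$. Let $\Pi$ project onto $\operatorname{range}(J-I)$ along $\ker(J-I)$. The first relation gives $s_j=\Pi s_j+o(\|\Pi s_j\|)$. In a norm for which an eigenbasis of $J$ is orthonormal, the second then gives $|\Pi s_{j+1}|\le(\varrho+o(1))|\Pi s_j|$. Summing the steps proves (c). □

**REMARK 3.5.** The step size range cannot be enlarged. For $\alpha>2$, every global minimizer has the Jacobian eigenvalue $1-\alpha<-1$, so by Lemma 3.3 almost no start converges to one. For $\alpha=2$ and $A=I$, the iteration is the involution $X\mapsto X^{\dagger\top}$.

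The threshold in (b) is also sharp. If $\lambda_p>\lambda_{p+1}>0$, a stationary point that uses $\lambda_{p+1}$ in place of $\lambda_p$ is not optimal and has $\|R_A\|_2=\lambda_p$.

We return to RPCA. Let $h_{p-1}$ be the optimal value of (1.1) with rank bound $p-1$.

**THEOREM 3.6.** *The values $h(Z^k)$ generated by Algorithm 1 are nonincreasing. Suppose that $\{t_k\}$ is bounded, and that either $\tau>0$ or $h(Z^{k_0})<h_{p-1}$ for some $k_0$. Then the whole sequence $(S^k,X^k,Y^k)$ converges to a triple $(\hat S,\hat X,\hat Y)$ satisfying (3.1), with $\hat X\in\mathcal X$.*

*Proof.* Fix $k$ and write $Z=Z^{k-1}$, $P=P_{X^{k-1}}$, $B=B^k$ and $E=-\nabla h(Z)$. Then $B=Z+\omega E$ and $PZ=Z$. Since $\nabla h$ is 1-Lipschitz and $\omega\le1$, every $Z'$ satisfies

$$h(Z')\le h(Z)+\frac1{2\omega}\left(\|B-Z'\|^2-\|B-Z\|^2\right). \tag{3.5}$$

We also have

$$\|B-Z\|^2=\omega^2\|PE\|^2+\|P^\perp B\|^2,\qquad \operatorname{tr}R_{A^k}(X)=\|P_X^\perp B\|^2+\tau(m-p).$$

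Let $\Delta_k\ge0$ be the sum of the decreases $\delta$ of Theorem 2.1 over the $t_k$ inner steps. Taking $Z'=Z^k=P_{X^k}B$ in (3.5) yields

$$d_k:=h(Z^{k-1})-h(Z^k)\ge\frac{\omega^2\|PE\|^2+\Delta_k}{2\omega}\ge0. \tag{3.6}$$

By coercivity, $Z^k$ is bounded, and so are $B^k$ and $A^k$.

Concatenate all inner steps into one sequence. We claim that it satisfies (3.2). This is immediate if $\tau>0$. Otherwise, let $X$ be an inner iterate of an outer iteration $k>k_0$. Theorem 2.1 gives $\|P_X^\perp B\|\le\|B-Z\|$. Let $Z'$ be a best rank-$(p-1)$ approximation of $P_XB$. Its columns lie in $\operatorname{range}(X)$, so

$$\|B-Z'\|^2=\|P_X^\perp B\|^2+\sigma_p(P_XB)^2.$$

Since $h(Z')\ge h_{p-1}$, (3.5) gives $\sigma_p(P_XB)^2\ge2\omega\left(h_{p-1}-h(Z^{k_0})\right)>0$. This proves the claim.

By Lemma 3.1, the constants in (2.6) are uniform over all inner steps. Hence (3.6) shows that $\|PE\|$, $\|P^\perp A^kP\|$ and each inner change of the projector are $O(\sqrt{d_k})$. From $P^\perp A^kP=\omega P^\perp E(Z+\omega PE)^\top$ we obtain

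$$EZ^\top=PEZ^\top+\omega^{-1}P^\perp A^kP-\omega P^\perp E(PE)^\top .$$

Therefore, for some $c>0$,

$$d_k\ge c\left(\|PE\|^2+\|EZ^\top\|^2\right). \tag{3.7}$$

Let $Q$ be an orthonormal basis of $\operatorname{range}(X^{k-1})$ and put $x_k=(Q,Z^\top Q)$. These points are bounded, and

$$g(x_k)=h(Z^{k-1}),\qquad\|\nabla g(x_k)\|^2=\|EZ^\top\|^2+\|PE\|^2.$$

Lemma 3.2 gives $\sum_k\sqrt{d_k}<\infty$. Since $t_k$ is bounded, the inner changes of the projectors are summable. So are the differences

$$Z^k-Z^{k-1}=(P_{X^k}-P)B+\omega PE .$$

On bounded sets, $A^k$ is a Lipschitz function of $Z^{k-1}$, so $\|A^{k+1}-A^k\|$ is summable too. Lemma 3.1 now shows that $X^k\to\hat X\in\mathcal X$, and the convergence of $S^k$ and $Y^k$ follows. Passing to the limit in (3.7) gives $\hat X^\top\hat E=0$ and $\hat E\hat Y\hat X^\top=0$, where $\hat E=D-\hat X\hat Y^\top-\hat S$. As $\hat X$ has full column rank, (3.1) holds. □

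For $p=1$ and $Z^0=0$, the setting of the video experiments in [12], no shift is needed. Indeed, (3.6) gives $h(Z^1)<h(0)=h_0$ whenever $(X^0)^\top\nabla h(0)\ne0$. If $D\neq0$, this holds for almost every $X^0$.

It remains to ask whether a method that never solves the $Z$-subproblem ends up solving it globally.

**THEOREM 3.7.** *Let $t_k=t$ be constant and $\omega<1$. For almost every $(X^0,Y^0)$, the following holds. Suppose that $(X^k,Y^k)$ converges to $(\hat X,\hat Y)$ with $\hat X\in\mathcal X$, as it always does when $\tau>0$. Put $\hat Z=\hat X\hat Y^\top$ and $\hat S=\mathcal S_\mu(D-\hat Z)$. If*

$$|(D-\hat Z)_{ij}|\ne\mu\quad\text{for all } i,j, \tag{3.8}$$

*then $\nabla^2g(\hat X,\hat Y)\succeq0$, and $\hat Z$ is a best rank-$p$ approximation of $D-\hat S$.*

*The same is true for $\omega=1$ along those runs in which every column of every $S^k$ has at least $p$ nonzero entries.*

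*Proof.* Let $\Psi$ be the continuous map $(X^{k-1},Y^{k-1})\mapsto(X^k,Y^k)$. If $\omega<1$, take $\mathcal U=\mathcal X\times\mathbb R^{n\times p}$. If $\omega=1$, take the open subset on which every column of $\mathcal S_\mu(D-XY^\top)$ has at least $p$ nonzero entries. Under (3.8), $S^k$ and $\hat S$ have the same support for large $k$, so the limit belongs to $\mathcal U$.

*The map satisfies the hypothesis of Lemma 3.3.* Partition $\mathcal U$ according to the sign pattern of $S=\mathcal S_\mu(D-XY^\top)$. Let $y_j^\top$ be the $j$th row of $Y$. For a fixed pattern, the $j$th column of $B$ is $W_jXy_j+b_j$. Here $b_j$ is constant, and $W_j$ is diagonal with entry $1$ where $S_{ij}\ne0$ and $1-\omega$ elsewhere. In both cases of the theorem, $\operatorname{rank}W_j\ge p$. These formulas define a rational map on all of $\mathcal X\times\mathbb R^{n\times p}$.

Conjugate this map by the scaling $(X,Y)\mapsto(sX,Y/s)$, which leaves $B$ unchanged. By (2.3), the only effect is to replace $A$ by $A/s^2$ in Step 3. As $s\to\infty$, the conjugated map therefore tends, together with its derivatives, to

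$$X\mapsto(1-\beta)^tX,\qquad y_j\mapsto(1-\beta)^{-t}X^\dagger(W_jXy_j+b_j).$$

The Jacobian of this limit is block triangular, with diagonal blocks $(1-\beta)^tI$ and $(1-\beta)^{-t}X^\dagger W_jX$. If all $p\times p$ minors of $X$ are nonzero, then $X^\top W_jX\succ0$, and all the blocks are invertible. Thus the Jacobian determinant of the original rational map is not identically zero.

*Negative curvature implies instability.* Let $\hat x=(\hat X,\hat Y)\in\mathcal U$ be a fixed point satisfying (3.8). Then $\Psi$ and $g$ are smooth near $\hat x$. On a small compact neighborhood of $\hat x$, the constants in (2.6) are uniform by continuity, so the derivation of (3.7) applies there. Since

$$\nabla g(X,Y)=-\left(EZ^\top X^{\dagger\top},\ (PE)^\top X\right),$$

there is $c>0$ such that

$$g(\Psi(x))\le g(x)-c\|\nabla g(x)\|^2$$

near $\hat x$. In particular, $\nabla g(\hat x)=0$. Let $H=\nabla^2g(\hat x)$ and let $J$ be the Jacobian of $\Psi$ at $\hat x$. Expansion to second order gives

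$$\langle J\xi,HJ\xi\rangle\le\langle\xi,H\xi\rangle-2c\|H\xi\|^2\quad\text{for all }\xi.$$

Suppose that $H$ has negative eigenvalues, and let $\nu>0$ be their smallest modulus. Then $\|H\xi\|^2\ge-\nu\langle\xi,H\xi\rangle$, and hence

$$\langle J^k\xi,HJ^k\xi\rangle\le(1+2c\nu)^k\langle\xi,H\xi\rangle .$$

Choosing $\xi$ with $\langle\xi,H\xi\rangle<0$ shows that $J$ has spectral radius greater than one. Lemma 3.3 now proves that $H\succeq0$ for almost every start.

*The limit solves the $Z$-subproblem.* We have $g(X,Y)\le f(\hat S,XY^\top)$, with equality at $\hat x$. So the Hessian of the right-hand side at $\hat x$ is also positive semidefinite. Let $\hat E=D-\hat Z-\hat S$ and $e=\|\hat E\|_2$. We may assume $e>0$.

Take a leading pair $u,v$ of unit singular vectors of $\hat E$. By stationarity, $\hat X^\top u=0$. Take a unit vector $w\in\operatorname{range}(\hat X)$ with $\|\hat Z^\top w\|=\sigma_p(\hat Z)$. The second derivative of $f(\hat S,XY^\top)$ in the direction $\left(uw^\top\hat X,\ e\,v(\hat X^\dagger w)^\top\right)$ equals

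$$\|uw^\top\hat Z+e\,wv^\top\|^2-2e^2=\sigma_p(\hat Z)^2-e^2 .$$

Hence $\|\hat E\|_2\le\sigma_p(\hat Z)$. Since $\hat Z^\top\hat E=0$ and $\hat E\hat Z^\top=0$, the matrix $\hat Z$ is a rank-$p$ truncated SVD of $\hat Z+\hat E=D-\hat S$. □

## 4. Examples

The following two examples can be checked in exact arithmetic.

**4.1. An exceptional start.** When $\lambda_p>\lambda_{p+1}$, subspace iteration finds the dominant eigenspace whenever the projection of $X_0$ onto that space has rank $p$. The Gauss–Newton iteration does not share this property, so Theorem 3.4(a) does not follow from the classical argument. Take $\alpha=1$, $A=\operatorname{diag}(24,2,1)$ and

$$X_0=\begin{pmatrix}-13/3&1\\1&0\\10/3&-1\end{pmatrix},\qquad X_0^{\dagger\top}=\frac19\begin{pmatrix}-3&-7\\6&23\\-3&-16\end{pmatrix}.$$

The upper $2\times2$ block of $X_0$ is invertible. The first row of $C$ is $(11/3,\,92/9)$, so by (2.2) the second row of $X_1$ is

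$$\tfrac12\left(1-\tfrac{11}3,\ -\tfrac{92}9\right)+2\left(\tfrac69,\ \tfrac{23}9\right)=(0,0).$$

This row stays zero, and the limit misses the eigenvalue $2$.

**4.2. Exact subproblem solutions can lead to a saddle point.** Theorem 3.5 of [12] asserts that, with exact subproblem solutions, every accumulation point is a local minimizer. This fails without further assumptions.

Let $\mathbf 1=(1,1,1)^\top$, $D=4I+\mathbf 1\mathbf 1^\top$, $\mu=2$ and $p=1$. If $Z^{k-1}=z\mathbf 1\mathbf 1^\top$ with $0\le z\le2$, the exact method gives

$$S^k=(3-z)I,\qquad D-S^k=(1+z)I+\mathbf 1\mathbf 1^\top,\qquad Z^k=\frac{4+z}3\,\mathbf 1\mathbf 1^\top .$$

From $Z^0=0$ it therefore converges to $\hat S=I$ and $\hat Z=2\,\mathbf 1\mathbf 1^\top$, where (3.8) holds. However, for $x=(1+\varepsilon,1-\varepsilon,1)^\top$ and small $\varepsilon$,

$$h(2xx^\top)=15-4\varepsilon^2+4\varepsilon^4 .$$

The limit is thus a strict saddle point. By Theorems 3.6 and 3.7, Algorithm 1 with $t_k=1$, $\tau>0$ and $\omega<1$ converges to $\hat Z$ only from a null set of starts.

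## 5. Conclusions

We have determined how a Gauss–Newton step for the SLRP problem acts on the RPCA objective.

- The step obeys the identity (2.4), and so never increases any singular value of the residual.
- For every constant step size in $(0,2)$, the solver converges linearly to a global minimizer from almost every start in the range of $A$. The interval is sharp.
- One warm-started step per outer iteration gives convergence of the whole RPCA sequence under the conditions of Theorem 3.6. Under those of Theorem 3.7, the limit is almost surely second-order stationary and solves both subproblems globally.

Our linear rate is asymptotic, and we do not bound the time that a random start spends near saddle points. We also leave open whether the range condition for singular $A$, the shift and the damping can always be omitted.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

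[2] J. Bolte, A. Daniilidis, and A. Lewis, *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems*, SIAM J. Optim., 17 (2007), pp. 1205–1223.

[3] J. Bolte, S. Sabach, and M. Teboulle, *Proximal alternating linearized minimization for nonconvex and nonsmooth problems*, Math. Program., 146 (2014), pp. 459–494.

[4] E. J. Candès, X. Li, Y. Ma, and J. Wright, *Robust principal component analysis?*, J. ACM, 58 (2011), pp. 1–37.

[5] C. Eckart and G. Young, *The approximation of one matrix by another of lower rank*, Psychometrika, 1 (1936), pp. 211–218.

[6] Y. Jedra and D. Shah, *k-SVD with gradient descent*, arXiv:2502.00320, 2025.

[7] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program., 176 (2019), pp. 311–337.

[8] B. Li, L. Zhang, A. Mokhtari, and N. He, *On the crucial role of initialization for matrix factorization*, in International Conference on Learning Representations, 2025.

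[9] X. Liu, Z. Wen, and Y. Zhang, *An efficient Gauss–Newton algorithm for symmetric low-rank product matrix approximations*, SIAM J. Optim., 25 (2015), pp. 1571–1608.

[10] Z.-K. Lyu, X. Liu, Q.-Y. Shu, L. Wang, and W. Zhang, *Robust principal component analysis via $\ell_0$ alternating minimization*, arXiv:2610.41492, 2026.

[11] A.-A. Muşat and N. Boumal, *Gradient descent avoids strict saddles with a simple line-search method too*, preprint, 2025.

[12] Y. Shen, H. Xu, and X. Liu, *An alternating minimization method for robust principal component analysis*. Statements and theorem numbers refer to the preprint version.

[13] M. Shub, *Global Stability of Dynamical Systems*, Springer, New York, 1987.

[14] Q. Tran-Dinh, *Extended Gauss–Newton and ADMM-Gauss–Newton algorithms for low-rank matrix optimization*, arXiv:1606.03358, 2016.

[15] S. Zhou, X. Liu, and L. Xu, *Stochastic Gauss–Newton algorithms for online PCA*, arXiv:2203.13081, 2022.
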